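# A Conditional Doubly Exponential Lower Bound for Optimal Approximation of Maximum Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

The maximum constraint satisfaction problem (MAX CSP) asks for an assignment maximizing a weighted sum of local payoffs. Raghavendra and Steurer showed that, for every fixed set of payoff functions, a semidefinite relaxation can be rounded to within $\varepsilon$ of its integrality ratio in time doubly exponential in a power of $1/\varepsilon$. We show that both exponentials are necessary, for algorithms of any kind, assuming that some total search problem whose solutions can be verified in time $2^{\mathrm{poly}(k)}$ cannot be solved in randomized time $O(2^{2^k})$. Under this assumption we construct one MAX CSP, with a finite non-Boolean domain and rational payoffs, whose best polynomial time performance guarantee on instances of size $n$ is $\alpha-(\log\log n)^{-\Theta(1)}$ for a constant $\alpha$.

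## 1 Introduction

We study how fast approximation algorithms for MAX SAT and its generalization MAX CSP can approach their limit. Asano, Ono and Hirata [3] obtained the guarantee 0.76544 for MAX SAT by mixing four procedures, and they expected further progress from this approach. Raghavendra [13] later identified the limit for every MAX CSP: under the Unique Games Conjecture, it is the integrality ratio $\alpha$ of the basic semidefinite relaxation. For MAX SAT this ratio is unknown, although it was recently shown to be below 7/8 [6]. Raghavendra and Steurer [14] gave a general algorithm that comes within $\varepsilon$ of the limit in time $2^{2^{\mathrm{poly}(1/\varepsilon)}}\mathrm{poly}(n)$. In polynomial time it therefore loses $(\log\log n)^{-\Omega(1)}$. The usual gap reductions cannot show that this loss is necessary, since the relaxation already estimates the optimal value with ratio $\alpha$.

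In this paper, we prove a matching lower bound under an assumption on total search problems. For every such problem $\Pi$ with exponential time verification, we first construct a MAX CSP whose relaxation has ratio at least $\alpha$ and for which every larger guarantee is NP-hard. We next show that an oracle with guarantee $\alpha-1/\mathrm{poly}(k)$ lets us solve $\Pi$ on inputs of length $k$ in time $2^{\mathrm{poly}(k)}$. Hence a deterministic, singly exponential version of the Raghavendra–Steurer theorem would imply $\mathrm{NEXP}\cap\mathrm{coNEXP}=\mathrm{EXP}$. If $\Pi$ cannot be solved in randomized time $O(2^{2^k})$, then their running time and their loss are optimal up to the constants in the exponents. Our MAX CSP has a large finite domain and rational payoffs, and we prove no such bound for MAX SAT itself. The Unique Games Conjecture is not used.

The closest earlier results are the following two. Feige and Jozeph [8] used total search problems to separate estimation from approximation for general NP optimization problems. Larrauri [11] showed that rounding linear relaxations of promise CSPs can be as hard as any total NP search problem. His result concerns instances accepted by the relaxation, and we take from it the idea of placing a tiling on the values of a relaxed solution. Here such tilings only check short records. The solution of $\Pi$ is exponentially longer, and we place it on the Gaussian projections of the vectors, encoded as in Babai, Fortnow and Lund [4]. We also use the idea of Carr and Vempala [7] of turning an arbitrary approximation algorithm into a distribution that performs well on each constraint.

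## 2 Preliminaries

A *language* $\Gamma$ consists of a finite domain and finitely many payoff functions on it, with rational values in $[0,1]$. An instance of MAX CSP$(\Gamma)$ is a list of constraints with nonnegative rational weights of sum 1. Each constraint applies a payoff function to a tuple of variables, possibly with repetitions. We write $n$ for the size of the instance and OPT for its optimal value. An algorithm has *performance guarantee* $\alpha$ if its expected value is always at least $\alpha\,\mathrm{OPT}$.

The *basic relaxation* has a vector $u_{x,a}$ for each variable $x$ and value $a$. It also has, for each constraint, a distribution $\lambda$ on the assignments to its variables, with
$$u_{x,a}\cdot u_{x',a'}=\lambda(x=a,\ x'=a')$$
for all variables $x,x'$ of that constraint. Its value SDP is the maximum weighted sum of the expected payoffs.

A *total exponential search problem* $\Pi$ gives every input of length $k$ at least one solution. Solutions have length $2^{\mathrm{poly}(k)}$ and can be verified in time $2^{\mathrm{poly}(k)}$. One example is finding a certificate of membership or nonmembership for a language in $\mathrm{NEXP}\cap\mathrm{coNEXP}$. Another is factoring $2^{2^{10k}}+1$, for which no classical algorithm with running time $O(2^{2^k})$ is known. We fix $\Pi$ throughout.

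We use the following known facts.

**(F1)** [14] If $\mathrm{OPT}\ge\alpha\,\mathrm{SDP}$ for all instances of MAX CSP$(\Gamma)$, then a randomized algorithm attains value $\alpha\,\mathrm{OPT}-\varepsilon$ in time $2^{2^{\mathrm{poly}(1/\varepsilon)}}\mathrm{poly}(n)$.

**(F2)** [2] For some rational $\gamma\in(0,1/2)$, SAT reduces in polynomial time to distinguishing satisfiable 3CNF formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses. Each clause has three distinct variables. We call an assignment *nearly satisfying* if it falsifies a fraction less than $\gamma$.

**(F3)** (The usual tiling of a computation [15], with cells grouped into $B\times B$ blocks.) Fix an integer $B$ and a one-tape machine that receives a fixed number of strings on parallel tracks. Call a block of $B$ symbols a *letter*. There is a finite set of tiles, with horizontal and vertical matching relations and four classes of border tiles, in which each tile shows one letter per track. In every correctly tiled and bordered rectangle, the bottom row spells an accepted input padded with blanks. Conversely, an accepted input whose length and running time are less than $BM$ has such a tiling of size $(M+1)\times(M+1)$.

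**(F4)** [9] Let $f_1,\dots,f_J$ be functions bounded by a constant. Suppose that, given any convex combination of them, an oracle returns an argument at which the combination is at least $-\delta$. Then the multiplicative weights method, with $O(\delta^{-2}\log J)$ calls, finds a list of arguments on which every $f_j$ has average at least $-2\delta$.

**(F5)** [1] In time $\mathrm{poly}(d,h)$ one can list a family $\mathcal A(d,h)$ of $d\times h$ matrices such that the entries of a random member are 4-wise independent uniform signs.

**(F6)** [4], [12] There is a constant $c_0$ with the following property. Let $d,\Delta\ge2$ and $0<\delta<1/2$, and let $P\ge(d\Delta/\delta)^{c_0}$ be prime. Suppose that $f:\mathbb F_P^d\to\mathbb F_P$ has degree at most $\Delta$ on all but a fraction $(\delta/(d\Delta))^{c_0}$ of the axis-parallel lines. Then $f$ differs on at most a fraction $\delta$ of the points from a polynomial of degree at most $\Delta$ in each variable.

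From now on, a *line* is an axis-parallel line. A *table* gives each point of $\mathbb F_P^d$ an entry of $\mathrm{poly}(k)$ bits. The next lemma is a form of the proof system of [4], with identities of the kind used in [5].

**Lemma 1** *There are $d,P,1/\rho\le\mathrm{poly}(k)$ and a rule that accepts or rejects a line filled with entries, all computable in time $\mathrm{poly}(k)$, with the following properties. Some table $T_k$ has all its lines accepted. From any table with at most a fraction $\rho$ of its lines rejected, solutions of $\Pi$ for all inputs of length $k$ can be computed in time $2^{\mathrm{poly}(k)}$.*

**Proof.** Consider the machine that guesses and verifies solutions for all inputs of length $k$. The succinct Cook–Levin reduction [4] gives a formula $\psi(x,b_1,b_2,b_3)$ of size $\mathrm{poly}(k)$, where $x=(x^0,x^1,x^2,x^3)$ has $d\ge3$ bits. There is a Boolean function $f$ such that $\psi(x,f(x^1),f(x^2),f(x^3))$ holds for all $x$, and every such $f$ encodes an accepting computation. Let $\Psi$ be the arithmetization of $\neg\psi$.

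A table lists the values of at most $5d$ functions $f_1,f_2,f_3,q_{h,i}$. A line is accepted if three conditions hold on it. First, all these functions have degree at most $\Delta$. Second, $f_h$ is constant unless the direction of the line belongs to the block $x^h$. Third, at every point,
$$\begin{aligned}f_1-f_h&=\textstyle\sum_i(x^1_i-x^h_i)\,q_{h,i}\qquad(h=2,3),\\ f_1^2-f_1&=\textstyle\sum_i(x_i^2-x_i)\,q_{4,i},\\ \Psi(x,f_1,f_2,f_3)&=\textstyle\sum_i(x_i^2-x_i)\,q_{5,i}.\end{aligned}\tag{1}$$
To obtain $T_k$, let $f_h$ be the multilinear extension of $f$ evaluated at $x^h$, and find the $q_{h,i}$ by polynomial division. Choose $\Delta=\mathrm{poly}(k)$ to bound their degrees and that of $\Psi$.

Put $\delta=1/(50d)$. Choose $P\ge10d\Delta^2$ and $\rho\le\delta$ so that (F6) applies. In a table with at most a fraction $\rho$ of its lines rejected, each function is $\delta$-close to a polynomial of total degree at most $d\Delta$. Reed–Muller decoding finds these polynomials in time $\mathrm{poly}(P^d)$.

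They satisfy (1) on more than half of the points, and hence identically by the Schwartz–Zippel lemma. The same lemma, applied to two random points on a random line in a given direction, shows that the polynomial for $f_h$ depends only on $x^h$. By (1), these three polynomials are therefore one polynomial evaluated at $x^1,x^2,x^3$. It is Boolean on Boolean inputs and satisfies $\psi$. □

## 3 The Language and Its Rounding Algorithm

We design the rounding algorithm first and then choose payoffs on which it performs well. The construction has four steps.

1. Define short records that describe a probability and a Gaussian vector.
2. Round each variable to a label showing one position of its records.
3. Define tests that these labels pass on average.
4. Turn the tests into payoff functions.

Each step occupies one subsection.

### 3.1 Records

Let $C\ge22$ be an integer fixed below. For an integer $M\ge1$, put $K=\lfloor M^{1/C}\rfloor$.

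A *first record* consists of a header symbol followed by integers $M\ge1$ and $0\le m\le M$ in binary. The header states $\min(m,2)$, the parity of $m$, and whether $m=M$. The *first verifier* accepts three first records if they are well formed, have the same $M$, and satisfy
$$m_3-m_1-m_2\in\{0,1\}.\tag{2}$$

A *second record* contains a vector $v$ with $K^4$ coordinates, all multiples of $K^{-6}$. For each $k\le K$, with $d,P$ as in Lemma 1, and each $A\in\mathcal A(d,K^4)$, the vector has the *address*
$$\lfloor\Lambda Av\rfloor\bmod P\ \in\ \mathbb F_P^d,\qquad\text{where }\Lambda=4dP.\tag{3}$$
For each $(k,A)$, the record also lists the $d$ lines through this address, filled with entries.

The *second verifier* receives three first records and three second records. It runs the first verifier, checks the format, and checks the following conditions.

- **(R1)** $\|v_3-v_1-v_2\|\le K^{-3}$, $\ |v_1\cdot v_2|\le1/K$, and $\big|\|v_i\|^2-m_i/M\big|\le1/K$ for $i=1,2,3$.
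- **(R2)** Every listed line is accepted by the rule of Lemma 1, and the $d$ lines listed for an address agree at that address.
- **(R3)** A line listed in two records for the same $(k,A)$ is filled identically in both.

On accepted inputs, the length and running time are $\mathrm{poly}(K,\log M)$, with an exponent independent of $C$. We fix $C$, and then $B$, so that both are less than $BM$ for all $M$. By (F3) we obtain a set of *first tiles* and a set of *second tiles*. Put
$$\theta_2=\frac1{C+1},\qquad\kappa=\frac{\theta_2\gamma}4.$$
Fix a rational $\beta>1$ with $8^{1-\beta}\ge1-\kappa$, and put $\theta_1=1-1/\beta$.

### 3.2 Rounding to Labels

The domain is the disjoint union of *points* and *labels*. A point is an element of $\{0,1,2\}\times\{0,1\}\times\{0,1\}$. A label consists of a first and a second letter, a first and a second tile, and two bits called safe and rare.

Let $E_1$ and $E_2$ be the sets of points with first coordinate 1 and 2, respectively, and let $E_3=E_1\cup E_2$. Let $E_4$ and $E_5$ be the sets of points with second coordinate 1 and with third coordinate 1, respectively.

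Given a solution of the relaxation, the algorithm makes three random choices shared by all variables. It draws a real $N\ge1$ with $\Pr[N\ge y]=y^{-\beta}$, and sets $M=\lfloor N\rfloor$. It sets $\mathrm{rare}=1$ with probability $N^{-1/C}$. It draws a matrix $\mathcal G$ with $K^4$ rows and independent centered Gaussian entries of variance $K^{-4}$.

For a variable $x$, put
$$u_i=\sum_{a\in E_i}u_{x,a},\qquad p_i=\|u_i\|^2,\qquad m_i=\lfloor Np_i\rfloor,\qquad g_i=\mathcal Gu_i.$$
For $i=1,2,3$, obtain $v_i$ by rounding each coordinate of $g_i$ to the nearest multiple of $K^{-6}$. Form the first record of $(M,m_i)$ and the second record of $v_i$, filling the lines from the tables $T_k$. The label of $x$ consists of the bit rare and the following data.

- Its letters are those in position $m_4$ of the two records with $i=1$. Positions start at 0.
- Its tiles are those in position $(m_4,m_5)$ of the $(M+1)\times(M+1)$ tilings for the two verifiers. We fix one tiling for each accepted input, and use an arbitrary tile if the verifier rejects.
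- Its bit safe is 1 if and only if the second verifier accepts and every coordinate of $g_1,g_2,g_3$ is at distance at least $K^{-11}$ from the odd multiples of $K^{-6}/2$.

This algorithm is used only to prove that good assignments exist, so it may consult the tables $T_k$.

### 3.3 Tests

We describe tests in terms of subsets of a universe $\Omega$. For sets $U,V,X,Y$ with $U\cap V=\emptyset$, the symbol $\langle U,V,X,Y\rangle$ names a variable. Omitted trailing sets are empty. An element $\omega\in\Omega$ gives this variable the point
$$\big([\omega\in U]+2[\omega\in V],\ [\omega\in X],\ [\omega\in Y]\big).\tag{4}$$

Suppose that the variables carry labels. The *header of $U$* is the initial symbol of the first letter of $\langle U\rangle$. Let $H(U)$, $\mathrm{one}(U)$ and $\mathrm{par}(U)$ be the indicators that this symbol is a header stating $m\ge1$, $m=1$ and $m$ odd, respectively. We call $U$ *heavy* if $H(U)=1$ and *light* otherwise. We read $\mathrm{safe}(U,V)$ from $\langle U,V\rangle$, and rare from $\langle\Omega\rangle$.

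Each test has set parameters, a side condition on the membership pattern of an element, and a rational *score*. Its variables are $\langle\Omega\rangle$ and those that it reads.

The *grid test* has parameters $U,V,X,X',Y,Y'$. Its side conditions are $U\cap V=\emptyset$, $X\subseteq X'$ and $Y\subseteq Y'$. Its score is 0 if all the following conditions hold, and $-1$ otherwise. Conditions (G1)–(G3) are always imposed on first tiles, and are imposed on second tiles when $\mathrm{safe}(U,V)=1$.

- **(G1)** If $X'\setminus X$ is light, then the tiles of $\langle U,V,X,Y\rangle$ and $\langle U,V,X',Y\rangle$ are equal when $\mathrm{par}(X)=\mathrm{par}(X')$, and match horizontally otherwise. The corresponding vertical condition holds for $Y,Y'$.
- **(G2)** The tiles of $\langle U,V,\emptyset,Y\rangle$, $\langle U,V,\Omega,Y\rangle$, $\langle U,V,X,\emptyset\rangle$ and $\langle U,V,X,\Omega\rangle$ are left, right, bottom and top border tiles, respectively.
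- **(G3)** The tile of $\langle U,V,X,\emptyset\rangle$ shows on its tracks the corresponding letters of $\langle U,\emptyset,X\rangle$, $\langle V,\emptyset,X\rangle$ and $\langle U\cup V,\emptyset,X\rangle$.
- **(G4)** The header of $\Omega$ states that $m\ge1$ and $m=M$.

The four *clause tests* have parameters $U,Z_1,Z_2,Z_3$. Their side condition is membership in at least one $Z_i$. The sets $Z_i$ cut $U$ into eight *children* $U_1,\dots,U_8$, some possibly empty. Let dec be the indicator that, for some $i$, the set $U\cap Z_i$ is heavy and $U\setminus Z_i$ is light. The scores are
$$-H\big(U\setminus(Z_1\cup Z_2\cup Z_3)\big),\tag{5}$$
$$\sum_jH(U_j)-(1-\kappa)H(U),\tag{6}$$
and, for $(\chi,\theta)=(1,\theta_1)$ and $(\chi,\theta)=(\mathrm{rare},\theta_2)$,
$$\chi\Big[\Big(1-\frac{\theta\gamma}2\Big)H(U)-\sum_jH(U_j)-\theta\,\mathrm{one}(U)\,(1-\mathrm{dec}-\gamma)\Big].\tag{7}$$

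The *safety test* has parameters $U_0,U,V$, with side condition $U\cap V=\emptyset$. Its score is
$$H(U_0)\big(C_1\cdot\mathrm{rare}-(1-\mathrm{safe}(U,V))\big),\tag{8}$$
where $C_1$ is the integer given by Lemma 2 below.

### 3.4 From Tests to Payoff Functions

Put $\alpha=1-\gamma/2$. Let $\mu>0$ be a small rational constant, with $\mu|\mathrm{score}|\le\gamma/4$ for every possible score.

For each test and each sign pattern of a 3-clause, $\Gamma$ has one payoff function. Its arguments are the variables of the test and three additional variables. Its value is as follows.

- It is 1 if the variables of the test carry the points (4) of one membership pattern allowed by the side condition, and the additional variables carry points satisfying the clause. A point counts as true when its first coordinate is 1.
- It is $\alpha+\mu\cdot\mathrm{score}$ if all the arguments are labels.
- It is 0 otherwise.

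## 4 Analysis of the Performance Guarantee

We show that the rounding algorithm obtains $\alpha$ times the relaxed value of each constraint.

**Lemma 2** *There is an integer $C_1$ such that every variable satisfies $\Pr[\mathrm{safe}=0\mid N]\le C_1N^{-1/C}$.*

**Proof.** It suffices to prove the bound $O(1/K)$ for large $K$. The vectors $u_1,u_2$ are orthogonal and $u_3=u_1+u_2$. Hence (2) holds, $g_1$ and $g_2$ are independent, and $g_3=g_1+g_2$. Conditions (R2) and (R3) hold by the choice of the tables.

We have $\|v_i-g_i\|\le K^{-4}/2$ and $|m_i/M-p_i|\le1/M$. The random variables $\|g_i\|^2-p_i$ and $g_1\cdot g_2$ have mean 0 and variance at most $2K^{-4}$. By Chebyshev's inequality, (R1) fails with probability $O(K^{-2})$.

A centered Gaussian density decreases away from 0. Compare each forbidden interval, of length $2K^{-11}$, with the adjacent interval of length $K^{-6}/4$ on the side of 0. This shows that a coordinate is forbidden with probability $O(K^{-5})$, whatever its variance. There are $3K^4$ coordinates. □

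**Lemma 3** *Suppose that the local distribution of a constraint gives payoff 1 with probability $1-\eta$. Then the expected score after rounding is at least $-C_2\eta$, where $C_2$ is a constant independent of $\mu$.*

**Proof.** Scores are bounded, so we may assume $\eta<1$. Conditioning on payoff 1 gives a distribution on tuples of points. Lift it to a distribution $p^*$ on allowed membership patterns.

Each number $p_i$ of each variable of the test is within $\eta$ of the $p^*$-probability of the set that it represents. For $0\le p\le1$ we have $\mathbf E\lfloor Np\rfloor=p^\beta\sum_{j\ge1}j^{-\beta}$, and therefore
$$\Pr\big[\lfloor Np\rfloor\ne\lfloor Np'\rfloor\big]=O(|p-p'|).$$
At a cost of $O(\eta)$, we may thus suppose that every integer $m_i$ equals $\lfloor Np^*(S)\rfloor$, where $S$ is the set that it represents.

Consider the grid test. If $X'\setminus X$ is light, the integers for $X$ and $X'$ differ by 0 or 1, and their parities tell which. The integers for $\emptyset$ and $\Omega$ are 0 and $M$. Hence (G4) and all conditions on first tiles hold.

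Two vectors $u_i$ representing the same set have squared distance at most $\eta$. Given $N$, their images under $\mathcal G$ are at distance at least $K^{-11}$ with probability at most $\eta K^{22}\le\eta N$. Since $\mathbf EN<\infty$, the total probability of these events is $O(\eta)$. If none occurs and $\mathrm{safe}(U,V)=1$, then all the variables form the same second records for $U$, $V$ and $U\cup V$. The conditions on second tiles then hold as well.

Consider the clause tests. Write $p=p^*(U)$ and $q_j=p^*(U_j)$, with $q_1$ the largest. The score (5) is 0. The expectation of (6) is $\sum_jq_j^\beta-(1-\kappa)p^\beta$, which is nonnegative because $\sum_jq_j^\beta\ge8^{1-\beta}p^\beta$.

In (7) we have $\mathbf E[\chi\cdot[N\ge y]]=cy^{-b}$ for all $y\ge1$. Here $c>0$ is a constant, $b$ is $\beta$ or $\beta+1/C$, and in both cases $\theta\le1-1/b$. If $\mathrm{one}(U)=1$ and $U_1$ is heavy, then $U_1$ lies in some $Z_i$ and $Np^*(U\setminus Z_i)<1$, so that $\mathrm{dec}=1$. By the concavity of $y^{1-1/b}$,
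$$\mathbf E\,\chi\Big[H(U)-\sum_jH(U_j)\Big]\ge c\,(p^b-pq_1^{b-1})\ge\theta c\,(p^b-q_1^b)\ge\theta\,\mathbf E\big[\chi\,\mathrm{one}(U)(1-\mathrm{dec})\big].$$
Also $\mathbf E[\chi\,\mathrm{one}(U)]=(1-2^{-b})\,\mathbf E[\chi H(U)]\ge\frac12\mathbf E[\chi H(U)]$. Together these show that (7) has nonnegative expectation.

Finally, $H(U_0)$ is determined by $N$. Hence (8) has nonnegative expectation by Lemma 2. □

We fix $\mu$ so that also $\mu C_2\le\alpha\gamma/4$. The constraint in Lemma 3 has relaxed value at most $1-\eta\gamma/4$. Its expected payoff after rounding is at least $\alpha-\mu C_2\eta\ge\alpha(1-\eta\gamma/4)$. Summing over the constraints gives $\mathrm{OPT}\ge\alpha\,\mathrm{SDP}$.

We next describe the instances used in our reductions. Let $\varphi$ be a formula as in (F2), and let $\Omega$ be the set of all its truth assignments. An *application* of a test substitutes subsets of $\Omega$ for its parameters. In the grid and safety tests these sets must obey the side conditions. In the clause tests, $Z_1,Z_2,Z_3$ must be the sets on which the three literals of a clause of $\varphi$ are true.

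A distribution on applications defines an instance of MAX CSP$(\Gamma)$. To draw a constraint, draw an application and an independent uniform clause of $\varphi$. The three additional variables are $\langle\{x_i=1\}\rangle$ for the variables $x_i$ of this clause. These instances have three properties.

- **(P1)** If $\omega$ satisfies $\varphi$, then the assignment (4) has value 1.
- **(P2)** If an assignment gives $\langle\Omega\rangle$ a point, then its value is at most the fraction of clauses satisfied by the truth assignment read from the variables $\langle\{x_i=1\}\rangle$. Here labels are read as false.
- **(P3)** If it gives $\langle\Omega\rangle$ a label, then replacing all points by a fixed label does not decrease its value. The resulting *labeling* has value $\alpha+\mu\cdot(\text{average score})$.

Take a single application of (5), whose score is never positive. Then $\mathrm{OPT}=1$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\le\alpha$ if $\varphi$ has no nearly satisfying assignment. This completes the proof of our first theorem.

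**Theorem 1** *Every instance of MAX CSP$(\Gamma)$ satisfies $\mathrm{OPT}\ge\alpha\,\mathrm{SDP}$. It is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le\alpha$.*

Every labeling has value at least $1/2$. Hence (F1) gives the performance guarantee $\alpha-\varepsilon$ in time $2^{2^{\mathrm{poly}(1/\varepsilon)}}\mathrm{poly}(n)$.

## 5 From an Approximation Algorithm to Records

We now show that any algorithm with guarantee close to $\alpha$ must either nearly satisfy $\varphi$ or write down many correct records with large $M$.

Let $k$ be large, and take $d,P,\rho$ from Lemma 1. Put
$$r=\lceil(kdP/\rho)^{20}\rceil,\qquad L=r^{2C}.$$
Let $s$, and then $t\ge s$, be the least integers such that
$$\xi:=\Big(\frac{1-2\kappa}{1-\kappa}\Big)^s\le L^{-3},\qquad\Big(1-\frac{\theta_1\gamma}2\Big)^t\le32^{-s}.$$
Then $t=O(\log k)$, $\xi\ge2^{-s}$ and $r\le2^t$. Put $\varepsilon'=2^{-30t}$ and $\varepsilon=\mu\varepsilon'/2$. There is a constant $a_0\ge1$ such that $\varepsilon\ge k^{-a_0}$. The notation $o(1)$ refers to $k\to\infty$, and no implied constant depends on $\varphi$.

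Suppose that $\varphi$ is satisfiable and that we have an oracle with guarantee $\alpha-\varepsilon$. We will read several truth assignments from the answers of the oracle. **Through Lemma 7, we assume that none of them is nearly satisfying.** The other case is treated after that lemma.

### 5.1 A Distribution on Labelings

Call a subset of $\Omega$ *simple* if it depends on at most $3t$ variables. We use all applications in which every set read is simple. There are at most $(2|\varphi|)^{\mathrm{poly}(k)}$ of them. A *pair* means two disjoint simple sets whose union is simple.

Given a distribution on these applications, the oracle returns an assignment of value at least $\alpha-\varepsilon>1-\gamma$, by (P1). Our assumption and (P2) imply that $\langle\Omega\rangle$ receives a label. By (P3) we obtain a labeling with average score at least $-\varepsilon'/2$. Hence (F4) gives a list of labelings whose uniform distribution $\mathcal D$ satisfies
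$$\mathbf E_{\mathcal D}[\mathrm{score}]\ge-\varepsilon'\quad\text{for every application.}\tag{9}$$

A sequence of $i$ clauses cuts $\Omega$ into $8^i$ *atoms*, some possibly empty. Let $R_i$ be the number of heavy atoms, for a labeling drawn from $\mathcal D$ and an independent uniform sequence of $i$ clauses.

**Lemma 4** *We have $\mathbf ER_t\le2\cdot32^{-s}$ and $\mathbf ER_s\ge(1-\kappa)^s/2$. For every pair $(U,V)$,*
$$\mathbf E\big[R_s\,(1-\mathrm{safe}(U,V))\big]=O\big((1-2\kappa)^s\big).$$

**Proof.** Fix a labeling and an atom $U_0$ of a sequence of fewer than $t$ clauses. Read the truth assignment
$$x_i:=H(U_0\cap\{x_i=1\}).\tag{10}$$
It satisfies every clause for which $\mathrm{dec}=1$. Since it is not nearly satisfying, $1-\mathrm{dec}-\gamma$ has nonnegative average over the clauses.

Apply (9) to (7), average over the clause, and sum over the atoms. This gives
$$\mathbf E[\chi R_{i+1}]\le(1-\theta\gamma/2)\,\mathbf E[\chi R_i]+8^i\varepsilon'.$$
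It follows that $\mathbf ER_t\le2\cdot32^{-s}$ and $\mathbf E[\mathrm{rare}\cdot R_s]\le2(1-2\kappa)^s$. Applying (9) to (8) and summing over the atoms $U_0$ now gives the last claim.

Similarly, (6) gives $\mathbf ER_{i+1}\ge(1-\kappa)\mathbf ER_i-8^i\varepsilon'$. Since $\mathbf ER_0\ge1-\varepsilon'$ by (G4), the bound on $\mathbf ER_s$ follows. □

For a labeling, let $W\le8^s$ be the average of $R_s$ over the clause sequences. Let $\Pr^*$ be the distribution obtained from $\mathcal D$ by reweighting in proportion to $W$. By Lemma 4,
$$\Pr{}^*[\,\cdot\,]\le2\cdot16^s\Pr{}_{\mathcal D}[\,\cdot\,],\qquad\Pr{}^*[\mathrm{safe}(U,V)=0]=O(\xi).\tag{11}$$

### 5.2 Reading the Records

By Lemma 4, we can fix a sequence of $t$ clauses for which some atom is heavy with $\mathcal D$-probability at most $2\cdot32^{-s}$. Call its atoms *fine*. Order them, and let $X_b$ be the union of the first $b$ of them, for $0\le b\le8^t$. A labeling is *readable* if all fine atoms are light. By (11), this has $\Pr^*$-probability $1-o(1)$.

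In a readable labeling, list $b=0$ and all indices $b$ with $\mathrm{par}(X_b)\ne\mathrm{par}(X_{b-1})$. The letters of $\langle U,\emptyset,X_b\rangle$ at these indices form two strings, which we call the *records of $U$*. Let $m(U)$ and $v(U)$ be the integer $m$ and the vector written in them. We put $m(U)=0$ if the first record is malformed.

A pair $(U,V)$ is *checked* if it passes all $64^t$ grid tests in which $X,X'$ are consecutive sets $X_b$ and so are $Y,Y'$. It is *certified* if, in addition, $\mathrm{safe}(U,V)=1$. By (9) and (11), every pair satisfies
$$\Pr{}^*[\text{not checked}]\le2^{1-20t},\qquad\Pr{}^*[\text{not certified}]=O(\xi).\tag{12}$$

Let $(U,V)$ be checked in a readable labeling. By (G1), the first tile of $\langle U,V,X_b,X_{b'}\rangle$ does not change while either index stays in a run of equal parities. Keeping one row and one column per run gives a correctly tiled and bordered rectangle. By (G3) and (F3), the first verifier accepts the records of $U$, $V$ and $U\cup V$. In particular, their headers are correct and
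$$m(U\cup V)-m(U)-m(V)\in\{0,1\}.\tag{13}$$
If the pair is certified, the same argument shows that the second verifier accepts.

**Lemma 5** $\Pr^*[\text{the labeling is readable and }m(\Omega)<L]=o(1)$.

**Proof.** Fix a readable labeling. Call a clause *regular* for a set $U$ if the child in (5) is light and every pair of disjoint unions of children is checked. In that case $\sum_jm(U_j)\le m(U)$ by (13), and so $\sum_jm(U_j)^2\le m(U)^2$.

For an atom $U$ of a sequence of fewer than $s$ clauses, read the truth assignment
$$x_i:=\big[\,m(U\cap\{x_i=1\})>m(U)/2\,\big].\tag{14}$$
Suppose that a regular clause has a child with $m(U_j)>m(U)/2$. This child is heavy, so its three truth values satisfy the clause. By (13) they agree with (14). Therefore every regular clause falsified by (14) has $m(U_j)\le m(U)/2$ for all $j$, and hence $\sum_jm(U_j)^2\le m(U)^2/2$. By our assumption, (14) falsifies at least a fraction $\gamma$ of all clauses.

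Now draw $s$ clauses in turn. Let $\Phi_i$ be the sum of $m(U)^2$ over the atoms after $i$ steps, provided that every clause so far was regular for every atom that it cut. Otherwise let $\Phi_i=0$. We have shown that $\mathbf E\Phi_{i+1}\le(1-\gamma/2)\mathbf E\Phi_i$. If all steps are regular, then $R_s\le\Phi_s$. Since $\gamma/2\ge2\kappa$,
$$W\le m(\Omega)^2(1-2\kappa)^s+8^s\Pr[\text{some step is irregular}].$$
By (9), the last probability has average $O(8^s64^t\varepsilon')$ under $\mathcal D$. Dividing by $\mathbf EW\ge(1-\kappa)^s/2$ bounds the probability in the lemma by $2L^2\xi+o(1)=o(1)$. □

### 5.3 A Cube of Certified Sets

Partition the fine atoms into classes $I_1,\dots,I_r$. For $S\subseteq\{1,\dots,r\}$ write $U_S=\bigcup_{j\in S}I_j$. Call $S$ *good* if the following pairs are certified for all $j$ and all $l\ne j$:
$$(U_{S\setminus\{j\}},I_j),\qquad(U_{S\cap\{1,\dots,j-1\}},I_j),\qquad(I_l,I_j).\tag{15}$$

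**Lemma 6** *There are a readable labeling in the list and a partition with the following properties. The first records of all the $I_j$ contain the same $M\ge L$, and $|m(I_j)-M/r|\le M/(2r)$ for all $j$. At most a fraction $r^{-4}$ of the sets $S$ are not good.*

**Proof.** Draw the labeling from $\Pr^*$. Independently, put each fine atom in a uniformly random class. By (12), the expected fraction of sets that are not good is $O(r^2\xi)$. So this fraction is at most $r^{-4}$ with probability $1-o(1)$.

Consider, for all $j$ and all intervals $J=X_{b'}\setminus X_b$ with $b\le b'$, the pairs
$$(X_b,J),\qquad(I_j\cap X_b,\,I_j\cap J),\qquad(I_j\cap J,\,J\setminus I_j),\qquad(I_1\cup\dots\cup I_{j-1},\,I_j).\tag{16}$$
There are $O(r64^t)$ of them. By (12) and Lemma 5, with probability $1-o(1)$ they are all checked, the labeling is readable, and $m(\Omega)\ge L$. By (G4), the records of $\Omega$ and of the classes then all contain $M=m(\Omega)$.

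Fix a readable labeling with $M=m(\Omega)\ge L$ in which the pairs $(X_b,J)$ are checked. This condition does not involve the partition. By (13), $m(X_b)$ rises from 0 to $M$ in steps of 0 or 1. We can therefore cut $\Omega$ into at most $\sqrt M+1$ intervals $J$, with $m(J)\le\lceil\sqrt M\rceil$ and $\sum_Jm(J)\le M$. Put
$$F_j=\sum_J\min\{m(I_j\cap J),\,m(J)\}.$$
The summands are independent, because each depends only on the classes of the atoms in $J$. Hence $F_j$ has variance at most $2M^{3/2}$. By symmetry, its mean does not depend on $j$. With probability $1-O(r^3/\sqrt M)=1-o(1)$, all the $F_j$ are within $M/(10r)$ of this mean.

When the pairs (16) are checked, (13) gives $|m(I_j)-F_j|\le\sqrt M+1$ and $M-r\le\sum_jm(I_j)\le M$. Consequently
$$|m(I_j)-M/r|\le2\Big(\frac M{10r}+\sqrt M+1\Big)+1\le\frac M{2r}.$$
All the required events thus hold together with probability $1-o(1)$. □

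## 6 The Doubly Exponential Lower Bound

Each record contains only a few lines of a table, and two unrelated sets with the same address may carry different entries. We obtain one consistent table by mapping the whole address space into the cube of sets $S$, in such a way that most lines become paths of good sets.

**Lemma 7** *Given the labeling and the partition of Lemma 6, one can list in time $2^{\mathrm{poly}(k)}$ a family of tables, one of which has at most a fraction $\rho$ of its lines rejected.*

**Proof.** We have $K\ge r^2\ge k$, so the second records contain lines for our value of $k$. Write $v_j=v(I_j)$. Since some set is good, all pairs $(I_l,I_j)$ are certified. By (R1) and Lemma 6,
$$\frac1{3r}\le\|v_j\|^2\le\frac3r,\qquad|v_j\cdot v_l|\le r^{-2}\quad(j\ne l).$$
Thus $Q=\sum_jv_jv_j^{\mathsf T}$ has $\operatorname{tr}Q\ge1/3$ and $\|Q\|_F^2\le10/r$.

*Choice of the matrix.* For a random $A\in\mathcal A(d,K^4)$, 4-wise independence gives
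$$\mathbf E\,\|AQA^{\mathsf T}-(\operatorname{tr}Q)\,\mathrm{Id}\|_F^2\le2d^2\|Q\|_F^2\le\frac{20d^2}r,\qquad\mathbf E\sum_j\|Av_j\|^4\le3d^2\sum_j\|v_j\|^4\le\frac{27d^2}r.$$
Fix $A$ for which the sum of these two quantities is at most $49d^2/r$. Put $w_j=Av_j$ and $G=\sum_jw_jw_j^{\mathsf T}=AQA^{\mathsf T}$. Then
$$G\succeq\tfrac14\,\mathrm{Id},\qquad\sum_j\|w_j\|^4\le49d^2/r.\tag{17}$$
From now on, addresses refer to $(k,A)$.

Put $y(S)=\Lambda\sum_{j\in S}w_j$. If $S$ is good, we can apply (R1) along the pairs of the second kind in (15). Since $\|A\|\le\sqrt d\,K^2$, this gives
$$\|\Lambda Av(U_S)-y(S)\|\le\Lambda\sqrt d\,K^2\cdot(r+1)K^{-3}\le\frac1{16d}.\tag{18}$$

*The map into the cube.* For $z\in[0,P]^d$ put $h_j(z)=w_j^{\mathsf T}G^{-1}z/\Lambda$. These functions are linear. By (17) and the Cauchy–Schwarz inequality,
$$\Lambda\sum_jh_j(z)w_j=z,\qquad\sum_jh_j(z)^2\le\frac14,\qquad\sum_j|h_j(z)|\,\|w_j\|^2\le\frac{4d}{\sqrt r}.\tag{19}$$
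Draw $\tau_1,\dots,\tau_r$ independently and uniformly from $[0,1]$, and define
$$S(z)=\{\,j:\ \tau_j\le\tfrac12+h_j(z)\,\}.$$

Consider a segment $z_q=z+qe_i$, $0\le q\le P-1$, inside $[0,P]^d$, where $e_i$ is a unit coordinate vector. As $q$ grows, each $j$ enters or leaves $S(z_q)$ at most once. Almost surely no two do so at the same time. Call the segment *successful* if every set $S(z_q)$ is good and
$$\sup_q\|y(S(z_q))-y(S(0))-z_q\|\le\frac1{16d}.\tag{20}$$
We claim that each fixed segment fails to be successful with probability $o(\rho)$.

First consider goodness. The density of $S(z)$ with respect to the uniform distribution has second moment $\prod_j(1+4h_j(z)^2)\le3$. By the Cauchy–Schwarz inequality, the initial set fails to be good with probability at most $\sqrt{3r^{-4}}$.

To treat the change of $j$, condition on $\tau_j$, which fixes the time of that change. At this time the other coordinates are independent, and their density again has second moment at most 3. At most a fraction $2r^{-4}$ of their values have a completion that is not good. So the sets before and after the change are both good except with probability $\sqrt{6r^{-4}}$. Summing over $j$, the segment meets a set that is not good with probability $O(1/r)$.

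Next consider (20). By (19),
$$\mathbf E\|y(S(z))-y(S(0))-z\|^2\le4\Lambda^2d/\sqrt r.$$
The process $y(S(z_q))-y(S(z))$ has mean $qe_i$ and is a sum of $r$ independent processes. The $j$th of these makes a single jump $\pm\Lambda w_j$ with probability $|h_j((P-1)e_i)|$, and otherwise stays at 0.

By the symmetrization inequality [10], the expected squared supremum of the centered sum is at most four times that of the sum with independent random signs. Given $\tau$, the signed sum is a martingale when its terms are ordered by their jump times. Doob's inequality costs another factor of four. Hence, by (19),
$$\mathbf E\sup_q\|y(S(z_q))-y(S(z))-qe_i\|^2\le64\Lambda^2d/\sqrt r.$$
Thus (20) fails with probability $O(\Lambda^2d^3/\sqrt r)$. By the choice of $r$, the claim follows.

*The table.* Draw $\bar z$ uniformly from $[0,1)^d$, independently of $\tau$. With probability at least $3/4$, every coordinate of $y(S(0))+\bar z$ is at distance more than $1/(8d)$ from the integers. Each line of the grid $\bar z+\{0,\dots,P-1\}^d$ spans a segment as above. With probability $1-o(1)$, all but a fraction $\rho$ of these segments are successful. Fix $\tau$ and $\bar z$ with both properties, and put $\bar a=\lfloor y(S(0))+\bar z\rfloor$.

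For $a\in\{0,\dots,P-1\}^d$, let $T((\bar a+a)\bmod P)$ be the entry that the record of $U_{S(\bar z+a)}$ gives to its own address. Use a fixed entry if this is undefined.

On a successful segment, (18) and (20) show that the addresses of all the sets visited lie on one line of $\mathbb F_P^d$. They also show that the address at the grid point $\bar z+a$ is exactly $(\bar a+a)\bmod P$. Consecutive sets differ by one class and are joined by a certified pair of the first kind in (15). By (R3), all these sets fill the line identically. By (R2), this filling is accepted and equals the restriction of $T$. Hence at most a fraction $\rho$ of the lines of $T$ are rejected.

Finally, $T$ is determined by $A$ and, for each $j$, the position of $\tau_j-h_j(\bar z)$ among the $P^d$ numbers $\frac12+h_j(a)$. There are $\mathrm{poly}(k)$ matrices, since the records have length $O(8^t)$. For each matrix there are at most $(P^d+1)^r$ choices of positions. We list them all. □

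We now assemble the reduction. Given $\varphi$, make the oracle calls prescribed by (F4), stopping if an answer gives $\langle\Omega\rangle$ a point. Examine every truth assignment of the forms (P2), (10) and (14), for every sequence of $t$ clauses. Also carry out the listing of Lemma 7, within its time bound, for every labeling, every such sequence and every partition. Decode each listed table by Lemma 1 and verify the resulting solutions.

This takes time $(2|\varphi|)^{\mathrm{poly}(k)}$. If $\varphi$ is satisfiable, Lemmas 4–7 show that we find either a nearly satisfying assignment or solutions of $\Pi$ for all inputs of length $k$.

An input of $\Pi$ can be solved bit by bit with $2^{\mathrm{poly}(k)}$ satisfiability questions of size $2^{\mathrm{poly}(k)}$. For each question, apply (F2) and run the procedure above. If it produces solutions of $\Pi$, we are done. Otherwise the answer is yes exactly when it produces a nearly satisfying assignment. Small values of $k$ are handled by exhaustive search. This proves the main theorem.

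**Theorem 2** *For every total exponential search problem $\Pi$ there are a language $\Gamma$, a rational $\alpha\in(0,1)$ and a constant $a_0$ such that Theorem 1 and the following statement hold. Given an oracle for MAX CSP$(\Gamma)$ that returns assignments of value at least $(\alpha-k^{-a_0})\,\mathrm{OPT}$, inputs of $\Pi$ of length $k$ can be solved deterministically in time $2^{\mathrm{poly}(k)}$.*

An algorithm with guarantee $\alpha-\varepsilon$ and running time $f(\varepsilon)\,\mathrm{poly}(n)$ therefore solves $\Pi$ in time $f(k^{-a_0})\,2^{\mathrm{poly}(k)}$.

If the guarantee depends on $n$, we first pad each instance by splitting constraints into copies. For the loss $(\log n)^{-\delta}$ it suffices to pad to size $2^{\mathrm{poly}(k)}$. For the loss $(\log\log n)^{-2a_0}$ it suffices to pad to size $2^{2^{\sqrt k}}$.

A randomized algorithm with guarantee $\alpha-\varepsilon/2$ reaches $(\alpha-\varepsilon)\,\mathrm{OPT}$ with probability at least $\varepsilon/2$. After repetition it can also serve as the oracle. We have obtained the following theorem, in which the algorithms may be taken to be all deterministic or all randomized.

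**Theorem 3** *Let $\Gamma$ and $\alpha$ be constructed from $\Pi$ as above.*

*(a) Suppose that $\Pi$ cannot be solved in time $2^{\mathrm{poly}(k)}$. Then no algorithm for MAX CSP$(\Gamma)$, given $\varepsilon$, has guarantee $\alpha-\varepsilon$ and running time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$. No polynomial time algorithm has guarantee $\alpha$, or even $\alpha-(\log n)^{-\delta}$ for a constant $\delta>0$.*

*(b) Suppose that $\Pi$ cannot be solved in time $O(2^{2^k})$. Then there is $\delta>0$ such that no algorithm for MAX CSP$(\Gamma)$, given $\varepsilon$, has guarantee $\alpha-\varepsilon$ and running time $2^{2^{\varepsilon^{-\delta}}}\mathrm{poly}(n)$. No polynomial time algorithm has guarantee $\alpha-(\log\log n)^{-1/\delta}$.*

Together with (F1), the randomized form of (b) determines the best polynomial time guarantee for MAX CSP$(\Gamma)$ as $\alpha-(\log\log n)^{-\Theta(1)}$. Already under the randomized assumption of (a), every constant guarantee attained in polynomial time for this problem can be improved. Our construction uses a large domain and payoffs other than 0 and 1. We leave open whether the same lower bound holds for a Boolean predicate, and whether MAX SAT itself has a best approximation algorithm.

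## References

[1] N. Alon, L. Babai and A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms*, 7 (1986), pp.567–583.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM*, 45 (1998), pp.501–555.

[3] T. Asano, T. Ono and T. Hirata, Approximation algorithms for the maximum satisfiability problem, 1996.

[4] L. Babai, L. Fortnow and C. Lund, Non-deterministic exponential time has two-prover interactive protocols, *Computational Complexity*, 1 (1991), pp.3–40.

[5] E. Ben-Sasson and M. Sudan, Short PCPs with polylog query complexity, *SIAM J. Comput.*, 38 (2008), pp.551–607.

[6] J. Brakensiek, N. Huang, A. Potechin and U. Zwick, No polynomial-time 7/8-approximation algorithm for MAX SAT, assuming UGC and P ≠ NP, arXiv:2611.38240, 2026.

[7] R. Carr and S. Vempala, Randomized metarounding, *Random Structures and Algorithms*, 20 (2002), pp.343–352.

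[8] U. Feige and S. Jozeph, Separation between estimation and approximation, In *Proc. 6th ITCS*, 2015, pp.271–276.

[9] Y. Freund and R. E. Schapire, Adaptive game playing using multiplicative weights, *Games and Economic Behavior*, 29 (1999), pp.79–103.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991, Section 6.1.

[11] A. Larrauri, Ineffectiveness for search and undecidability of PCSP meta-problems, arXiv:2504.04639, 2025.

[12] A. Polishchuk and D. A. Spielman, Nearly-linear size holographic proofs, In *Proc. 26th STOC*, 1994, pp.194–203.

[13] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, In *Proc. 40th STOC*, 2008, pp.245–254.

[14] P. Raghavendra and D. Steurer, How to round any CSP, In *Proc. 50th FOCS*, 2009, pp.586–594.

[15] P. van Emde Boas, The convenience of tilings, In *Complexity, Logic, and Recursion Theory*, Marcel Dekker, 1997, pp.331–363.
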